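# Lazy Sampling meets its Limit: Optimal Recycling Exponents for Plain Gradient Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

LazyGCN trains a graph convolutional network by recycling each sampled mini-batch for many gradient steps. We determine how many fresh samplings this kind of training needs. Suppose the GPU holds $S$ of the $N>S$ training nodes, let $m=\lceil N/S\rceil$, and allow $T$ plain gradient steps on $K$ samplings. Assume that the node losses are smooth and obey a gradient growth bound, and that their average has a Lipschitz Hessian and satisfies the Polyak–Łojasiewicz condition. For fixed $N$ and $m\ge5$, the optimal worst-case squared gradient norm of the last iterate is
$$\Theta\big(T^{-2}+K^{-3-2/(m-2)}\big).$$
For $m\le4$ the second term is $K^{-4}$, up to a logarithmic factor at $m=4$. The lower bound holds even when the batches, recycling periods and step sizes (at most the inverse smoothness) are chosen with full knowledge of the losses. With exact neighborhoods, it is attained by a randomized schedule that never looks at the losses.

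## 1 Introduction

When a Graph Convolutional Network (GCN) is trained on a large graph, preparing a mini-batch can cost much more than computing its gradient. Ramezani et al. [1] therefore proposed LazyGCN, which keeps each batch on the GPU for a *recycling period* of many steps. Their periods grow geometrically, so that $T$ steps use $K=O(\log T)$ samplings, and their analysis asserts that the convergence rate is unaffected.

This leads to the question we study: *if both how to sample and when to sample are chosen in the best possible way, how few samplings are enough?*

Batch reuse also appears as mini-batch persistency [2] and data echoing [3], and was analyzed for convex losses with independent batches in [4]. On a finite training set, the strongest related guarantees come from shuffling, which takes one step per sampling. For a fixed number of batches and a strongly convex objective, random reshuffling has squared error $\tilde O(K^{-2})$. Several analyses assume that the average loss is quadratic or has a regular Hessian [5, 6, 7], and [6, 7] allow the individual losses to be merely smooth. This improves the dependence on the number of batches but leaves the exponent of $K$ at 2. No choice of permutations beats that exponent with a constant step size [8, 9], and [8] leaves variable step sizes open.

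Many small steps on one batch follow that batch's gradient flow, so recycling is a splitting method; see [10] for this view of SGD. Strang splitting [11] has order two when every component has extra derivatives, and splittings with positive times cannot have higher order [12]. Random orders give order $3/2$ on regular problems [13], and independent random switching times give weak order one [14]. These results do not determine the best rate for merely smooth components, or for schedules tailored to the instance.

We find that rate for smooth node losses whose average has a Lipschitz Hessian, under Assumption 1 below. Its exponent depends on the fraction of the training set that fits on the GPU. For fixed $N$ and $m\ge5$, reaching the best accuracy possible with $T$ plain gradient steps takes
$$K=\Theta\big(T^{(2m-4)/(3m-4)}\big)$$
samplings. The lower bound is a volume argument in $m-2$ dimensions. The matching schedule combines the one-dimensional dynamics of event-chain Monte Carlo [15] with Bakhvalov's idea of a random generating vector for quadrature [16]. The same proofs show that without the Hessian assumption, recycling saves only a constant factor in the worst case.

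**Organization.** Section 2 defines the model and Section 3 describes the schedule. Section 4 states the bounds, and Section 5 concludes. The proofs are in the appendix.

## 2 Background

**Objective.** We use the composite objective of [1, Section 4]:
$$F(\theta)=\frac1N\sum_{i=1}^N\ell_i(\theta),\qquad \ell_i(\theta)=f_i\Big(\frac1{|\mathcal N(i)|}\sum_{j\in\mathcal N(i)}g_j(\theta)\Big).$$
Our upper bound uses the exact neighborhoods $\mathcal N(i)$. Our lower bound takes $g_j(\theta)=\theta$, so it holds however the neighbors are sampled.

Fix $1\le S<N$ and $m=\lceil N/S\rceil$. A *batch* is a nonempty set $A$ of at most $S$ nodes, and $F_A=|A|^{-1}\sum_{i\in A}\ell_i$. Throughout, each $\nabla\ell_i$ is $L$-Lipschitz.

**Lazy training.** A *$(K,T)$-schedule* has at most $T$ steps, grouped into at most $K$ consecutive periods. For each step $t$ it specifies a resident batch $A_t$, which is constant within a period, an inner batch size, and a step size $\eta_t\in(0,1/L]$. The run draws an independent uniform subset $B_t\subseteq A_t$ of the specified size and sets
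$$\theta_{t+1}=\theta_t-\eta_t\nabla F_{B_t}(\theta_t).$$
It returns the last iterate $\theta_{\rm out}$.

The schedule may be random and may depend on the losses in any way, but it is fixed before the inner subsets are drawn. If $B_t=A_t$ throughout, that restriction is vacuous and every adaptive rule is covered. Algorithm 1 of [1] uses a constant step size and periods of length proportional to $\rho^k$.

## 3 Proposed algorithm

Partition the nodes into batches $V_1,\dots,V_m$ of size $\lfloor N/m\rfloor$ or $\lceil N/m\rceil$, called *shards*. Put $F^a=(m|V_a|/N)F_{V_a}$. Then $F=\frac1m\sum_aF^a$, and each $F^a$ is $2L$-smooth.

Given parameters $h$ and $R$, to *run shard $a$ for time $s$* means to load $V_a$ and take Euler steps for $\dot\theta=-\nabla F^a(\theta)$ with total duration $s$. The steps have duration $h/R$, except that the last may be shorter. This is one period, with step sizes at most $2h/R$.

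**(1) Periods from runners on a track.** With equal periods, each shard always sees the same part of the oscillation of the iterates, which creates a bias. We use periods that make the active shard independent of that oscillation.

For $u\in\mathbb R^m$, place runner $j$ at position $u_j$ on a circular track of length $1/m$. Sort the multiset $\bigcup_j(u_j+\frac1m\mathbb Z)$. The sums of $m$ consecutive entries take each value in $\sum_ju_j+\frac1m\mathbb Z$ exactly once. Let $w_1(u)\le\dots\le w_m(u)$ be the consecutive entries whose sum is $\sum_ju_j$. When runner $j$ is alone at its position, its *label* $a_j(u)$ is the index $a$ with $w_a(u)\equiv u_j \pmod{1/m}$.

Following these entries continuously as $u$ moves preserves the condition on their sum. Hence:

* Increasing $u_j$ increases $w_{a_j(u)}$ at the same speed and leaves the other entries fixed. The label $a_j$ changes only when runner $j$ meets another runner.
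* The map $w$ is symmetric in the runners, $w(u+c\mathbf 1)=w(u)+c\mathbf 1$, and $w(u+e_j)=w(u)+\frac1m\mathbf 1$.

Let $W(u)$ be $w(u)-\frac1m(\sum_ju_j)\mathbf 1$ minus the mean of this expression over $[0,1]^m$. Then $W$ has mean zero, and its entries lie in $[-1,1]$ and sum to zero. Both $W$ and the labels are invariant under translations by $\mathbb Z^m$ and by $\mathbb R\mathbf 1$.

**(2) Non-resonant strides.** The runners advance in turn by fixed strides $\alpha_j$. Put $d=m-2$ and let $n\ge e^4$ be an integer. Set $\beta=3/4$, except that $\beta=1-1/\log n$ if $m=4$. Set $Q=n^{2/d}$ if $d\ge3$, and $Q=n$ otherwise. For nonzero $k\in\mathbb Z^m$ with $\sum_jk_j=0$, define
$$\nu(k)=\|k\|^2\min_j(1+|k_j|)^\beta,\qquad \Lambda=\sum_{\nu(k)\le Q}\frac1{\nu(k)}.$$
The admissible strides are
$$\mathcal A_n=\Big\{\alpha\in[1,2]^m:\ \operatorname{dist}(k\cdot\alpha,\mathbb Z)\ge\frac1{4\Lambda\nu(k)}\ \text{ whenever }\nu(k)\le Q\Big\}.$$
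For uniform $\alpha\in[1,2]^m$, each $k\cdot\alpha$ is uniform modulo 1. A union bound therefore shows that $\mathcal A_n$ has volume at least $1/2$.

> **Algorithm 1.** Stage$(n,R)$
>
> 1. Set $h=1/(32mLn)$. Draw $u\in[0,1]^m$ and $\alpha\in\mathcal A_n$ uniformly and independently.
> 2. For $a=1,\dots,m$, run shard $a$ for time $h(1+W_a(u))$.
> 3. Repeat the following *round* $n$ times. For $j=1,\dots,m$, increase $u_j$ by $\alpha_j$ at speed $1/h$, always running shard $a_j(u)$.
> 4. For $a=1,\dots,m$, run shard $a$ for time $h(1-W_a(u))$.

A round uses at most $2m^3$ samplings. A stage therefore uses at most $C_1n$ samplings and $C_1nR$ steps, where $C_1$ depends only on $m$. Its duration $\tau$ lies in $[1/(32L),1/(8L)]$.

The full schedule takes $R=\lfloor T/K\rfloor$. It runs $J$ independent stages for each $n=n_0,2n_0,4n_0,\dots$ with $2JC_1n\le K$. The constants $J$ and $n_0$ are fixed in Appendix B. This is a $(K,T)$-schedule.

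## 4 Theoretical analysis

**Assumption 1.** *Each $\nabla\ell_i$ is $L$-Lipschitz and $\|\nabla\ell_i\|\le\sigma(1+\|\nabla F\|)$. With $F_\star=\inf F$, we have $F(\theta_0)-F_\star\le\Delta$ and $\|\nabla F\|^2\ge2\mu(F-F_\star)$ for some $\mu\in(0,L]$.*

No convexity is assumed. Our main interest is the middle class below, and we treat its two neighbors for comparison.

| Class | Additional assumption | Exponent $p$ |
|---|---|---|
| Rough | none | $1$ |
| Mixed | $\nabla^2F$ is $H$-Lipschitz | $2$ if $m\le4$, and $\frac32+\frac1{m-2}$ if $m\ge5$ |
| Regular | every $\nabla^2\ell_i$ is $H$-Lipschitz | $2$ |

**Theorem 1.** *There is $c=c(N)>0$ such that, for each class and all $T\ge K\ge1$, the class contains an instance on which every $(K,T)$-schedule satisfies*
$$\|\nabla F(\theta_{\rm out})\|^2\ge c\,\big(T^{-2}+K^{-2p}\big)$$
*with probability at least $1/2$, and surely if $B_t=A_t$ throughout. The instance has strongly convex node losses and $(L,\mu,\sigma,\Delta)=(2,\frac18,16,4)$. In the mixed class $F$ is quadratic. In the regular class a single instance with quadratic losses works for all $K$ and $T$.*

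**Theorem 2.** *For each class and all $T\ge K\ge1$, there is a $(K,T)$-schedule with $B_t=A_t$, chosen without seeing the losses, such that on every instance of the class*
$$\mathbb E\|\nabla F(\theta_{\rm out})\|^2\le C\,\big(T^{-2}+K^{-2p}\big).$$
*In the mixed class with $m=4$, the second term has an extra factor $\log^3(2K)$. The constant $C$ depends only on $m,L,\mu,\sigma,\Delta,H$.*

In the mixed class the schedule is that of Section 3. In the other two classes the classical Strang schedule suffices.

### 4.1 Consequences for LazyGCN

**The number of samplings.** The best worst-case accuracy with $T$ steps is of order $T^{-2}$. Reaching it takes $K=\Theta(T^{1/p})$ samplings, apart from the logarithm at $m=4$. In the mixed class this gives:

| $m$ | $2,3,4$ | $5$ | $6$ | $10$ | limit of the exponents |
|---|---|---|---|---|---|
| Error from sampling | $K^{-4}$ | $K^{-11/3}$ | $K^{-7/2}$ | $K^{-13/4}$ | $K^{-3}$ |
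| Samplings needed | $T^{1/2}$ | $T^{6/11}$ | $T^{4/7}$ | $T^{8/13}$ | $T^{2/3}$ |

A schedule without recycling has $T=K$, so its worst-case error is $\Omega(K^{-2})$ for every order and all admissible step sizes. Recycling is therefore necessary for these rates. Once the GPU holds a quarter of the nodes, more memory does not improve the exponent until it holds all of them.

**Geometric periods.** Theorem 2 of [1] asserts squared gradient norm $O(T^{-1/2})$ at the best iterate, including for $\rho>1$. This is false as stated.

To see this, take the quadratic instance of Theorem 1 with $B_t=A_t$. Its iterates stay in a fixed ball (Appendix A), so the losses can be cut off outside a larger ball to satisfy the Lipschitz assumption of [1]. The step size prescribed there is below $1/2$ for large $T$. Every prefix of the run uses $O(\log T)$ samplings, so *every* iterate has $\|\nabla F\|^2=\Omega(\log^{-4}T)$.

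The error in [1] lies between its equations (30) and (31). An upper bound is multiplied there by $\eta^2L_F-\eta$, which is negative for small $\eta$.

## 5 Conclusion

For smooth losses whose average has a Lipschitz Hessian, under Assumption 1, recycling reduces the number of samplings by a polynomial factor. The optimal exponent is determined by $\lceil N/S\rceil$.

The rates are for fixed $N$ and growing $K$. The lower-bound constant deteriorates quickly with $N$, and the dimension of the mixed instance grows polynomially in $K$. The instances belong to the abstract class of [1] and are not ReLU networks, so they do not contradict its experiments. The lower bound does not cover importance weights, averaged outputs, momentum, or stored gradients; the last of these permit linear convergence [17]. The logarithmic gap at $m=4$ remains open.

## References

[1] M. Ramezani, W. Cong, M. Mahdavi, A. Sivasubramaniam, M. Kandemir. GCN meets GPU: Decoupling "when to sample" from "how to sample". NeurIPS, 2020.

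[2] M. Fischetti, I. Mandatelli, D. Salvagnin. Faster SGD training by minibatch persistency. arXiv, 2018.

[3] D. Choi, A. Passos, C. Shallue, G. Dahl. Faster neural network training with data echoing. arXiv:1907.05550.

[4] N. Agarwal, R. Anil, T. Koren, K. Talwar, C. Zhang. Stochastic optimization with laggard data pipelines. NeurIPS, 2020.

[5] J. HaoChen, S. Sra. Random shuffling beats SGD after finite epochs. ICML, 2019.

[6] S. Rajput, A. Gupta, D. Papailiopoulos. Closing the convergence gap of SGD without replacement. ICML, 2020.

[7] J. Li. Centered permutation prefixes for SGD with random reshuffling. arXiv:2609.04578.

[8] S. Rajput, K. Lee, D. Papailiopoulos. Permutation-based SGD: Is random optimal? ICLR, 2022.

[9] J. Cha, J. Lee, C. Yun. Tighter lower bounds for shuffling SGD: Random permutations and beyond. ICML, 2023.

[10] L. Shaw, P. Whalley. Randomised splitting methods and stochastic gradient descent. arXiv:2504.04274.

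[11] G. Strang. On the construction and comparison of difference schemes. SIAM J. Numer. Anal., 1968.

[12] Q. Sheng. Solving linear partial differential equations by exponential splitting. IMA J. Numer. Anal., 1989. See also M. Suzuki, J. Math. Phys. 32, 1991.

[13] L. Li, C. Wang. Convergence of random splitting method for the Allen–Cahn equation in a background flow. arXiv:2502.18849.

[14] A. Agazzi, J. Mattingly, O. Melikechi. Random splitting of fluid models: Ergodicity and convergence. arXiv:2201.06643.

[15] E. Bernard, W. Krauth, D. Wilson. Event-chain Monte Carlo algorithms for hard-sphere systems. Phys. Rev. E, 2009. For one dimension, see S. Kapfer, W. Krauth, Phys. Rev. Lett. 119, 2017.

[16] N. Bakhvalov. An estimate of the mean remainder term in quadrature formulae. Zh. Vychisl. Mat. Mat. Fiz., 1961.

[17] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.

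---

# Supplementary Material

**Organization.** Section A proves Theorem 1 and Section B proves Theorem 2. Each states its lemmas, derives the theorem, and then proves the lemmas.

## A Proof of Theorem 1

In this section $c$ and $C$ are positive constants depending only on $N$. We condition on the schedule and let $T$ denote its actual number of steps.

**The instances.** Let $v_i=e_i-\frac1N\mathbf 1\in\mathbb R^N$. A batch as a subscript denotes an average over that batch. Then $\sum_iv_i=0$ and $\|v_A\|^2=1/|A|-1/N$, so $1/N\le\|v_A\|\le1$.

Write $\theta=(x,b,z,y)$, where $x,b\in\mathbb R$, $z\in\mathbb R^N$, and $y$ is a vector. Start at $\theta_0=(1,0,0,0)$ and define
$$\ell_i(\theta)=\tfrac12\big(x^2+b^2+\|y\|^2\big)+\tfrac18\|z\|^2-\big(1+\tfrac b4\big)\langle v_i,z\rangle-\chi\big(\|y\|^2/\delta^2\big)\langle y,\Phi_i(z)\rangle. \tag{1}$$
Here $\delta\in(0,1]$, and $\chi$ is a fixed smooth function equal to 1 on $[0,1]$ and to 0 on $[4,\infty)$. We use three versions.

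* **Quadratic.** Omit $y$ and the last term, and put $\delta=0$ in all estimates.
* **Rough.** Let $y$ be scalar and $\Phi_i(z)=\gamma\delta\varphi_0(z/\delta)$. Here $\varphi_0$ is smooth and supported in the unit ball, with $0\le\varphi_0\le\varphi_0(0)=1$.
* **Mixed.** Let $\varphi\ge0$ be smooth and supported in $[-1,1]^N$, with $\sum_{k\in\mathbb Z^N}\varphi(\cdot-k)=1$. Let $\Pi_A$ be the orthogonal projection onto $v_A^\perp$. The vector $y$ has a block in $\mathbb R^N$ for each batch $A$ and each $k\in\mathbb Z^N$ with $\|k\|_\infty\le16/\delta+1$. Set
$$\Phi_i(z)_{A,k}=\gamma\delta\,\varphi(\Pi_Az/\delta-k)\,v_i .$$

At most $C$ blocks are nonzero near any $z$, so $\|D^j\Phi_i\|\le C\gamma\delta^{1-j}$ for $j=0,1,2$. The map $y\mapsto\chi(\|y\|^2/\delta^2)y$ obeys the same bounds without $\gamma$. Fix $\gamma=\gamma(N)>0$ so small that $\|\Phi_i\|\le\delta$, $\|D\Phi_i\|\le1$, and the last term of (1) has Hessian norm at most $1/25$.

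The remaining Hessian has eigenvalues in $[(5-\sqrt{13})/8,(5+\sqrt{13})/8]\subset[0.17,1.08]$. Thus each $\ell_i$ is $\frac18$-strongly convex and 2-smooth.

In the quadratic and mixed versions, $F$ is quadratic with minimizer $\theta_\star=0$. In the rough version, $\theta_\star=(0,0,0,\gamma\delta)$. In all three, $\|\nabla\ell_i(\theta_\star)\|\le2$ and $\|\theta_0-\theta_\star\|\le2$, which gives Assumption 1 with the stated constants. Moreover,
$$\|\theta_{t+1}-\theta_\star\|\le(1-\eta_t/8)\|\theta_t-\theta_\star\|+2\eta_t,$$
so $\|\theta_t-\theta_\star\|\le16$ for all $t$.

By induction $\|y_t\|\le\delta$, and the updates are
$$\begin{aligned}
x_{t+1}&=(1-\eta_t)x_t, & b_{t+1}&=(1-\eta_t)b_t+\tfrac14\eta_t\langle v_{B_t},z_t\rangle,\\
z_{t+1}&=z_t+\eta_t(v_{B_t}+r_t), & y_{t+1}&=(1-\eta_t)y_t+\eta_t\Phi_{B_t}(z_t),
\end{aligned}$$
where $r_t=\frac14b_tv_{B_t}-\frac14z_t+\kappa_t$ and $\kappa_t=D\Phi_{B_t}(z_t)^\top y_t$. Note that $\|\kappa_t\|\le\delta$ and $\|r_t\|\le9$.

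Put $\mathcal E=\|\theta_T-\theta_\star\|$ and $\mathcal E'=\mathcal E+\delta^2$. Since $\|\nabla F(\theta_T)\|\ge\mathcal E/8$, it suffices to bound $\mathcal E$ from below in runs with $\mathcal E\le1/4$.

**A measure on time.** Place intervals of lengths $\eta_0,\dots,\eta_{T-1}$ consecutively in $[0,\tau)$, where $\tau=\sum_t\eta_t$. Regard $z,r,\eta,A,B$ as step functions of $s\in[0,\tau)$. Let $\pi$ be the measure with density $\omega_t=\prod_{t<j<T}(1-\eta_j)$ on step $t$. Unrolling the updates gives
$$\pi([0,\tau))=1-x_T\in[\tfrac34,1],\qquad y_T=\int\Phi_{B(s)}(z(s))\,d\pi(s). \tag{2}$$

The density is nondecreasing and at most 1. Hence *shifting a set forward within $[0,\tau)$ cannot decrease its measure*. The steps up to and including $t$ have total measure at most $\omega_t$. So the times before $\tau-3$ have measure at most $e^{-5/2}<1/10$.

The first lemma shows that an accurate run takes small steps and keeps $z$ small.

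**Lemma 1.** *If $\mathcal E\le1/4$, then $\int(\|z\|^2+\|r\|^2+\eta)\,d\pi\le C\mathcal E'$.*

The second shows that $z$ is then almost linear within periods. Fix $\lambda\in(0,1]$, and let $I$ be the set of times $s$ for which $s$ and $s+\lambda$ lie in the same period. Its complement has measure at most $K\lambda$. For $s\in I$, put
$$D(s)=\sup_{0\le u\le\lambda}\|z(s+u)-z(s)-uv_{A(s)}\|.$$

**Lemma 2.** *There is an event of probability at least $1/2$, which is certain if $B_t=A_t$ throughout, on which $\mathcal E\le1/4$ implies $\int_ID\,d\pi\le C(\mathcal E'+\sqrt{\lambda\mathcal E'})$.*

We work on this event. When $\delta>0$, call a time $s$ *good* if $s\in I$ and $D(s)\le\delta$. The other times have measure
$$\xi\le K\lambda+C\big(\mathcal E'+\sqrt{\lambda\mathcal E'}\big)/\delta. \tag{3}$$

The third lemma concerns the mixed instance. Wherever the run spends time, it must use every node, and so it must move in a new direction. Fix a batch $A^0$ and write $\Pi=\Pi_{A^0}$. For a finite set $X\subset\mathbb R^N$ and $\varrho\ge1$, let
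$$M(X,\varrho)=\pi\{s:\operatorname{dist}(\Pi z(s),X)\le\varrho\delta\}.$$

**Lemma 3.** *For every subspace $U\subset\mathbb R^N$ of dimension at most $m-2$, there is a batch $A$ with $v_A\notin U$ such that, for all $u\in[0,\lambda]$,*
$$M\big(X+u\Pi v_A,\ \varrho+2\sqrt N+1\big)\ge2^{-N}\Big(\frac{M(X,\varrho)}N-C_\varrho\frac{\sqrt{|X|}\,\mathcal E}\delta\Big)-\xi .$$
*Here $C_\varrho$ depends only on $N$ and $\varrho$.*

We now apply the lemmas to each instance.

**Quadratic instance.** By (2), Cauchy–Schwarz and Lemma 1,
$$\tfrac9{16}\le\Big(\sum_t\omega_t\eta_t\Big)^2\le T\int\eta\,d\pi\le CT\mathcal E.$$
Next take $\lambda=1/(4K)$, so that $\pi(I)\ge1/2$. On $I$ we have
$$\lambda/N\le\|z(s)\|+\|z(s+\lambda)\|+D(s).$$
Integrating, and using the shift property with Lemmas 1 and 2, gives $\lambda\le C\sqrt{\mathcal E}$. Therefore
$$\mathcal E\ge c\,(T^{-1}+K^{-2}). \tag{4}$$

For the other two instances we may assume that $K$ exceeds a constant. A schedule with fewer periods is also a schedule for that constant number of periods.

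**Rough instance.** Take $\lambda=1/(8K)$ and $\delta=\lambda/(4N)$. Suppose that $\mathcal E\le\varepsilon\delta$. For small $\varepsilon$ and large $K$, (3) gives $\xi\le1/4$.

If $s$ is good and $\|z(s)\|\le\delta$, then $\|z(s+\lambda)\|\ge\lambda/N-2\delta=2\delta$. So $q=\pi\{\|z\|\le\delta\}$ satisfies $q-\frac14\le1-q$, that is, $q\le5/8$. By (2), $y_T\le\frac58\gamma\delta$, and hence $\mathcal E\ge\frac38\gamma\delta$. This is a contradiction when $\varepsilon<\frac38\gamma$. Therefore
$$\mathcal E\ge c/K. \tag{5}$$

**Mixed instance.** Let $d=m-2\ge3$, and set
$$q_0=2^{-N-1},\qquad q_j=\frac{q_{j-1}}{2^{N+2}N},\qquad\lambda=\frac{q_d}{2K},\qquad\delta=\varepsilon_1K^{-1-1/d}.$$
Suppose that $\mathcal E\le\varepsilon_0\delta/\sqrt K$, where $\varepsilon_0,\varepsilon_1\le1/4$ are constants to be chosen. Then $\mathcal E'\le2\delta/\sqrt K$, so
$$\mathcal E'/\delta\le2K^{-1/2},\qquad\lambda\mathcal E'/\delta^2\le\varepsilon_1^{-1}K^{1/d-1/2}.$$
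Both bounds tend to zero because $d\ge3$. Thus (3) gives $\xi\le q_d$ once $K\ge K_0(N,\varepsilon_1)$.

*Step 1: the run concentrates near $O(K)$ projected points.* The good times after $\tau-3$ have measure at least $1/2$. So some batch $A^0$ is resident on a subset of them of measure at least $q_0$.

Cut this time range into at most $\lceil3/\lambda\rceil$ intervals of length at most $\lambda$. Since $\Pi v_{A^0}=0$, the values of $\Pi z$ at two times of the subset in the same interval differ by at most $\delta$. Choose one such value from each interval that meets the subset. This gives a set $X$ with
$$|X|\le CK,\qquad M(X,1)\ge q_0.$$

*Step 2: the concentration spreads in $d$ directions.* Fix $u\in[0,\lambda]^d$ and apply Lemma 3 repeatedly. The $j$th application uses the current translate of $X$, the subspace $\operatorname{span}(v_{A^0},\dots,v_{A^{j-1}})$ of dimension $j\le d$, and the shift $u_j$. It produces a batch $A^j$.

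The radii stay bounded by a constant. Choose $\varepsilon_0$ so that every error term $C_\varrho\sqrt{|X|}\,\mathcal E/\delta$ is at most $q_d$. The measure after the $j$th application is then at least $4q_j-2q_d\ge q_j$. Hence
$$M\Big(X+\sum_{j=1}^du_j\Pi v_{A^j},\ C\Big)\ge q_d, \tag{6}$$
where $\Pi v_{A^1},\dots,\Pi v_{A^d}$ are linearly independent. The batches may depend on $u$.

*Step 3: there is too little time to cover this volume.* Let $u$ be uniform in $[0,\lambda]^d$. For a fixed tuple of batches with independent projections, $\sum_ju_j\Pi v_{A^j}$ lies in any given ball of radius $C\delta$ with probability at most $C(\delta/\lambda)^d$. There are at most $2^{Nd}$ such tuples, so one constant serves for all of them.

Sum the left side of (6) over these tuples and average over $u$. By Fubini's theorem,
$$q_d\le C|X|(\delta/\lambda)^d\le C\varepsilon_1^d .$$
The constant does not depend on $\varepsilon_0$ or $\varepsilon_1$, so this is a contradiction for small $\varepsilon_1$. Therefore
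$$\mathcal E\ge cK^{-3/2-1/d}. \tag{7}$$

The quadratic instance belongs to all three classes. So (4) proves the theorem when $p=2$ or $T^{-1}\ge K^{-p}$. In the remaining cases use (5) or (7). ∎

### A.1 Proof of Lemma 1

Let $V=\|z\|^2-8b-2b^2$. Drop the index $t$, and write $v=v_{B_t}$ and $a=\langle v,z\rangle/4$. The updates give
$$\begin{aligned}
\|z_{t+1}\|^2-(1-\eta)\|z\|^2&=\eta\big[\tfrac12\|z\|^2+8a+2ab+2\langle z,\kappa\rangle+\eta\|v+r\|^2\big],\\
b_{t+1}-(1-\eta)b&=\eta a,\\
b_{t+1}^2-(1-\eta)b^2&=\eta\big[-b^2+2ab+\eta(a-b)^2\big].
\end{aligned}$$
Since $2\eta\le1$, these identities imply
$$\frac{V_{t+1}-(1-\eta)V_t}\eta\ge\tfrac12\|z\|^2+b^2-a^2+2\langle z,\kappa\rangle+\eta\|v+r\|^2 .$$

Now use $a^2\le\|z\|^2/16$ and $2\langle z,\kappa\rangle\ge-\|z\|^2/8-8\delta^2$. Multiply by $\omega_t\eta_t$ and sum over $t$. The left side telescopes to $V_T$, and $V_T\le9\mathcal E$. Hence
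$$\int\big(\tfrac14\|z\|^2+b^2+\eta\|v+r\|^2\big)\,d\pi\le9\mathcal E+8\delta^2.$$
The lemma follows from $\|r\|^2\le C(b^2+\|z\|^2+\delta^2)$ and $N^{-2}\le2\|v+r\|^2+2\|r\|^2$. ∎

### A.2 Proof of Lemma 2

For $s\in I$, put $q(s)=\int_s^{s+\lambda}\eta(s')\,ds'$. Consider the steps strictly between the step containing $s$ and the step containing $s+u$. They lie in $[s,s+\lambda]$.

Their total length differs from $u$ by at most $\eta(s)+\sqrt{q(s)}$. Indeed, a final partial step of length $l$ has $\eta\ge l$, so $l^2\le q(s)$. The step containing $s$ moves $z$ by at most $10\eta(s)$. Consequently
$$D(s)\le11\eta(s)+\sqrt{q(s)}+\int_s^{s+\lambda}\|r(s')\|\,ds'+Z(s).$$
Here $Z(s)$ is the largest norm, over $u\le\lambda$, of the sum of $\eta_t(v_{B_t}-v_{A_t})$ over those intermediate steps.

These summands are independent and centered, with second moments at most $\eta_t^2$. Doob's inequality gives $\mathbb EZ(s)^2\le4q(s)$. The shift property gives $\int_Iq\,d\pi\le\lambda\int\eta\,d\pi$, and both sides are fixed by the schedule. By Cauchy–Schwarz and Markov's inequality, with probability at least $1/2$,
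$$\int_IZ\,d\pi\le4\Big(\lambda\int\eta\,d\pi\Big)^{1/2}.$$
If $B_t=A_t$ throughout, then $Z=0$.

By the shift property again, the term involving $r$ integrates to at most $\lambda\int\|r\|\,d\pi$. Lemma 1 now bounds every term as claimed. ∎

### A.3 Proof of Lemma 3

The indicator vectors of the batches with $v_A\in U$ lie in $U+\mathbb R\mathbf 1$, which has dimension at most $m-1$. Choose a basis of their span from among them. Every such batch is contained in the union of the basis batches, which has at most $(m-1)S<N$ nodes. Hence there is a node $i$ such that every batch containing $i$ has $v_A\notin U$.

Let $\mathcal J$ be the set of indices $k$ of the instance whose cube $\delta(k+[-1,1]^N)$ meets the closed $\varrho\delta$-neighborhood of $X$. Its size is at most $|X|$ times a constant depending on $N$ and $\varrho$. Put
$$\psi(s)=\sum_{k\in\mathcal J}\varphi(\Pi z(s)/\delta-k)\in[0,1].$$
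Then $\psi=1$ when $\operatorname{dist}(\Pi z,X)\le\varrho\delta$, and $\psi=0$ when this distance exceeds $(\varrho+2\sqrt N)\delta$.

Sum the $i$th coordinates of the blocks $(A^0,k)$, $k\in\mathcal J$, in (2). Cauchy–Schwarz gives
$$\Big|\int\psi(s)\Big(\frac{\mathbf 1\{i\in B(s)\}}{|B(s)|}-\frac1N\Big)d\pi(s)\Big|\le\frac{\sqrt{|\mathcal J|}\,\mathcal E}{\gamma\delta}.$$
Since $B(s)\subseteq A(s)$, the times with $\psi(s)>0$ and $i\in A(s)$ have measure at least
$$M(X,\varrho)/N-C_\varrho\sqrt{|X|}\,\mathcal E/\delta.$$

Some batch $A\ni i$ accounts for at least a $2^{-N}$ fraction of this measure. Discard the times that are not good, and shift the rest forward by $u$. The shift does not decrease their measure. At the shifted times, $\Pi z$ is within $(\varrho+2\sqrt N+1)\delta$ of $X+u\Pi v_A$. ∎

## B Proof of Theorem 2

In this section constants depend only on $m,L,\mu,\sigma,\Delta,H$. Put $\varepsilon_n=n^{-p}$, multiplied by $\log^{3/2}n$ in the mixed class with $m=4$.

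In the mixed class we use Algorithm 1. In the other two classes, a stage consists of $n$ Strang rounds [11]. Each such round runs shards $1,\dots,m,m,\dots,1$ for time $h$ apiece. The bounds on the cost and duration of a stage in Section 3 still hold.

Fix the starting point $\theta$ of a stage. Write $g=\nabla F(\theta)$ and $g^a=\nabla F^a(\theta)-g$, so that $\sum_ag^a=0$. Let $a(s)$ be the shard running at time $s$, and define
$$\zeta(s)=-\int_0^sg^{a(s')}ds',\qquad\Xi(s)=\int_0^s\big[\nabla F^{a(s')}(\theta+\zeta(s'))-\nabla F^{a(s')}(\theta)\big]ds'.$$
Thus $\zeta$ is the leading oscillation of the iterates, and $\Xi$ is the error it causes.

During the rounds of Algorithm 1, the properties of $w$ give
$$\zeta=-h\sum_aW_a(u)\,g^a. \tag{8}$$
For both kinds of stage, $\zeta(\tau)=0$ and $\|\zeta\|\le Ch(1+\|g\|)$. Let $\Sigma_i$ be the contribution of the first $i$ rounds to $\Xi$.

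**Lemma 4.** *If $\|g\|\le1$, then $\mathbb E\|\Sigma_i\|^2\le C\varepsilon_n^2$ for all $i\le n$.*

It follows that a stage behaves like one full-batch gradient step.

**Lemma 5.** *There is a constant $n_0\ge e^4$ such that, for $n\ge n_0$, the endpoint $\theta^+$ of a stage satisfies*
$$\mathbb EF(\theta^+)\le F(\theta)-\frac{\|g\|^2}{128L}+Ce_n^2,\qquad e_n=\varepsilon_n+\frac1{nR}.$$

Choose $J$ with $(1-\mu/(64L))^J\le1/32$. Let $\Gamma_n$ be the expected value of $F-F_\star$ after the $J$ stages with parameter $n$. Lemma 5 and Assumption 1 give
$$\Gamma_n\le\Gamma_{n/2}/32+Ce_n^2 .$$
We have $e_{n/2}^2\le16e_n^2$. Also $\Gamma_{n_0}\le Ce_{n_0}^2$, since $e_{n_0}\ge n_0^{-2}$. By induction, $\Gamma_n\le Ce_n^2$ with a larger constant.

The last value of $n$ is at least $cK$, and $R\ge T/(2K)$. The theorem follows from $\|\nabla F\|^2\le2L(F-F_\star)$. If no stage fits in the budget, then $K\le C$ and $\theta_0$ already satisfies the bound. ∎

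### B.1 Proof of Lemma 4

**Strang rounds.** The integrand of $\Xi$ is $O(h)$, which settles the rough class.

In the regular class the integrand equals $\nabla^2F^a(\theta)\zeta+O(h^2)$. The integrals of $\zeta$ over the two visits to shard $a$ in a round are
$$-h^2\Big(\sum_{b<a}g^b+\tfrac12g^a\Big)\qquad\text{and}\qquad-h^2\Big(\sum_{b>a}g^b+\tfrac12g^a\Big).$$
They sum to zero. Each round therefore contributes $O(h^3)$, and $\|\Sigma_i\|\le Ch^2$.

**Algorithm 1.** Regard (8) as a function $\zeta(u)$, and put
$$\psi_j(u)=\frac{\nabla F^{a_j(u)}(\theta+\zeta(u))-\nabla F^{a_j(u)}(\theta)}h,\qquad G(u)=\sum_{j=1}^m\int_0^{\alpha_j}\psi_j\Big(u+\sum_{l<j}\alpha_le_l+se_j\Big)ds.$$
If $U$ is the initial value of $u$, then
$$\Sigma_i=h^2\sum_{r=0}^{i-1}G(U+r\alpha).$$
Each $\psi_j$ is bounded by $C$, is $\mathbb Z^m$-periodic, and is invariant along $\mathbf 1$. Its Fourier coefficients therefore vanish unless $\sum_lk_l=0$. Integrating the exponentials gives, for every $\alpha\in[1,2]^m$,
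$$\|\hat G(k)\|\le b(k):=\sum_j\frac{2\|\hat\psi_j(k)\|}{1+|k_j|}. \tag{9}$$

*(1) The mean.* By symmetry of the runners, all the $\psi_j$ have the same mean. For almost every $u$ the labels form a permutation, so
$$\sum_j\psi_j=\frac mh\big(\nabla F(\theta+\zeta)-\nabla F(\theta)\big)=\frac mh\nabla^2F(\theta)\zeta+O(h).$$
Since $\zeta$ has mean zero, $\|\hat G(0)\|\le Ch$. This is the only use of the Hessian assumption.

*(2) Fourier decay.* Change $u_l$ by $t$, where $l\ne j$. Runner $l$ meets runner $j$ only for a set of $u_j\in[0,1]$ of measure at most $m|t|$. Outside this set the label $a_j$ is unchanged and $\zeta$ changes by at most $Ch|t|$, so $\psi_j$ changes by at most $C|t|$. On the exceptional set $\psi_j$ is bounded.

Hence, for every integer $r$, the function
$$\int_0^1\psi_j(u)\,e^{-2\pi\mathrm iru_j}\,du_j$$
is $C$-Lipschitz in the other coordinates, uniformly in $r$. Apply Parseval's identity to its partial derivatives. Since $\|k\|^2\le m\sum_{l\ne j}k_l^2$ when $\sum_lk_l=0$, we obtain
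$$\sum_{k:\,k_j=r}\|k\|^2\|\hat\psi_j(k)\|^2\le C.$$
Because $\nu(k)\le\|k\|^2(1+|k_j|)^\beta$ for every $j$, it follows that
$$\sum_{k\ne0}\nu(k)b(k)^2\le C\sum_{r\in\mathbb Z}(1+|r|)^{\beta-2}\le\frac C{1-\beta}. \tag{10}$$

*(3) Averaging over the strides.* Let $D_i(x)=\sum_{r=0}^{i-1}e^{2\pi\mathrm irx}$. Then $\int_0^1|D_i|^2=i$ and $|D_i(x)|\le1/(2\operatorname{dist}(x,\mathbb Z))$.

For $\alpha$ uniform in $\mathcal A_n$, the density of $k\cdot\alpha$ modulo 1 is at most 2. Therefore
$$\mathbb E|D_i(k\cdot\alpha)|^2\le\begin{cases}4\Lambda\nu(k),&\nu(k)\le Q,\\ 2n\le(2n/Q)\,\nu(k),&\nu(k)>Q.\end{cases}$$
Parseval's identity in $U$, together with (9) and (10), gives
$$\mathbb E\|\Sigma_i\|^2\le Ch^4\Big(n^2h^2+\frac{\Lambda+n/Q}{1-\beta}\Big). \tag{11}$$

*(4) Counting frequencies.* Splitting according to the index that attains the minimum in $\nu$,
$$\Lambda\le\sum_j\sum_{r\in\mathbb Z}(1+|r|)^{-\beta}\sum_{\substack{k_j=r,\ \sum_lk_l=0\\0<\|k\|^2\le Q(1+|r|)^{-\beta}}}\|k\|^{-2}.$$
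In the innermost sum, $k$ is determined by $d=m-2$ free integer coordinates. There are three cases.

* If $d\ge3$, the innermost sum is at most $C(Q(1+|r|)^{-\beta})^{d/2-1}$. Since $\beta d/2>1$, we get $\Lambda\le CQ^{d/2-1}=Cn^{1-2/d}$. Also $n/Q=n^{1-2/d}$.
* If $d\le1$, the innermost sum is at most $C/(1+|r|)$, so $\Lambda\le C$.
* If $d=2$, the innermost sum is at most $C\log n$ and vanishes for $|r|>\sqrt n$. So $\Lambda\le C\log^2n$, while $1/(1-\beta)=\log n$.

Substituting into (11) gives $Cn^{-3-2/d}$, $Cn^{-4}$ and $Cn^{-4}\log^3n$, respectively. ∎

### B.2 Proof of Lemma 5

Let $\theta(s)$ solve $\dot\theta=-\nabla F^{a(s)}(\theta)$ with $\theta(0)=\theta$, and put
$$e(s)=\theta(s)-\theta+sg-\zeta(s)+\Xi(s).$$
Then $\dot e=\nabla F^{a(s)}(\theta+\zeta(s))-\nabla F^{a(s)}(\theta(s))$. Hence
$$\|\dot e\|\le2L\big(\|e\|+s\|g\|+\|\Xi\|\big).$$
Since $L\tau\le1/8$, Grönwall's inequality gives $\|e(\tau)\|\le\tau\|g\|/6+3L\int_0^\tau\|\Xi\|$.

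The flow has speed at most $C(1+\|g\|)$, and no Euler step crosses a change of shard. A step of duration $t\le h/R$ therefore has local error at most $Ct^2(1+\|g\|)$. Later steps amplify this error by at most $e^{2L\tau}$. Since $\zeta(\tau)=0$, we obtain
$$\|\theta^+-\theta+\tau g\|\le\frac{\tau\|g\|}6+Y_0,\qquad Y_0=\|\Xi(\tau)\|+3L\int_0^\tau\|\Xi\|+\frac{Ch(1+\|g\|)}R .$$

If $\|g\|>1$, then $Y_0\le Ch\|g\|$. This is at most $\tau\|g\|/12$ once $n\ge n_0$. In this case put $Y=0$.

If $\|g\|\le1$, put $Y=Y_0$. When exactly $i$ rounds are complete, $\Xi$ differs from $\Sigma_i$ by at most $Ch^2$. Each value of $i$ lasts for time at most $Ch$. So
$$Y\le C\Big(h^2+\|\Sigma_n\|+h\sum_{i\le n}\|\Sigma_i\|+\frac hR\Big).$$
Lemma 4 and Minkowski's inequality give $\mathbb EY^2\le Ce_n^2$.

In both cases $\|\theta^+-\theta+\tau g\|\le\tau\|g\|/4+Y$. By smoothness of $F$,
$$\begin{aligned}
F(\theta^+)-F(\theta)&\le-\tfrac34\tau\|g\|^2+\|g\|Y+L\big(\tfrac{25}{16}\tau^2\|g\|^2+Y^2\big)\\
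&\le-\tfrac14\tau\|g\|^2+(L+\tau^{-1})Y^2 .
\end{aligned}$$
Using $\tau\ge1/(32L)$ and taking expectations completes the proof. ∎
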